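# Two-increment Abelian theorems for stochastic volatility models with application to minimax estimation of the jump activity of volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stationary affine stochastic volatility models $(X,V)$ of Heston or Barndorff-Nielsen–Shephard (BNS) type, with Lévy jumps in both components and Brownian correlation $|\rho|<1$. Belomestny and Panov showed that the characteristic function of one increment of $X$ reveals the dominant one of two Blumenthal–Getoor indexes. We prove that the joint characteristic function of two consecutive increments always reveals the index $\gamma$ of the volatility jumps. The subordinator driving $V$ need only have a finite mean. The jumps of $X$ may be more active than those of $V$ and may depend on them.

Suppose further that the two jump processes are independent and that the volatility Lévy measure has tail $\beta y^{-\gamma}(1+O(y^\chi))$, where $0<\chi<\gamma<1$. We then obtain an expansion in a complex domain, and analytic continuation yields an estimator of $\gamma$ from $n$ low-frequency observations. Let $p\le2$ bound the growth order of the real part of the characteristic exponent of the price jumps. In the Heston case with $p\le1$ the rate is $(\log n)^{-2\chi}$, against at best $(\log n)^{-\chi}$ for the earlier method. In the BNS case it is $(\log n)^{-\chi(1+2/\max\{p,2\gamma\})}$. We show that both rates are minimax.

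Keywords: affine stochastic volatility model, Abelian theorem, Blumenthal–Getoor index, analytic continuation, minimax rate

## 1 Introduction

We work with the affine stochastic volatility (ASV) model

$$dX_t=b_XV_{t-}\,dt+\sqrt{V_{t-}}\,dW_{1,t}+dZ_{1,t},\tag{1}$$

$$dV_t=(a-bV_{t-})\,dt+s\sqrt{V_{t-}}\,dW_{2,t}+dZ_{2,t}.\tag{2}$$

Here $b>0$, and the Wiener processes have correlation $\rho=\sin\theta$ with $|\theta|<\pi/2$. The Lévy process $(Z_1,Z_2)$ is independent of them. Its second component is a driftless subordinator with finite mean. Its first component is arbitrary and includes the constant drift of $X$. We distinguish the *Heston case* $a>0$, $s>0$ from the *BNS case* $a=s=0$, in which we put $\theta=0$. The volatility is stationary and hidden. One observes $Y_k=X_{k\Delta}-X_{(k-1)\Delta}$, $k=1,\dots,n$, for a fixed $\Delta>0$.

The activity of the small jumps of $Z_i$, with Lévy measure $\nu_i$, is measured by the Blumenthal–Getoor (BG) index

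$$\gamma_i=\inf\Big\{r>0:\int_{|x|\le1}|x|^r\nu_i(dx)<\infty\Big\}.$$

Our target is $\gamma=\gamma_2$. Belomestny and Panov, 2013a, assumed that $\gamma_1,\gamma_2\le1$ and that both Lévy measures have two-term power expansions at zero. Their Theorem 2.1 states that the characteristic function (c.f.) $\phi$ of $Y_1$ satisfies

$$\log|\phi(u)|=-\tau_1u-\tau_2u^\alpha\big(1+O(u^{-\varkappa})\big),\tag{3}$$

with $\alpha=\max\{\gamma_1,\gamma_2\}$ in the Heston case and $\alpha=\max\{\gamma_1,2\gamma_2\}$ in the BNS case. The proof is written out for independent $Z_1$ and $Z_2$. From (3) they derived an estimator of $\alpha$ with a logarithmic rate, and they suggested that this rate is optimal. When the price jumps dominate, $\alpha$ no longer determines $\gamma_2$.

We strengthen these results in three ways.

1. Theorem 2.1 gives two-sided estimates without any regularity or independence assumption on the jumps. It recovers the exponent in (3), and it shows that two increments determine $\gamma_2$ whatever $Z_1$ is.
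2. For independent jumps and a power-like $\nu_2$, Theorem 2.2 gives an expansion at complex frequencies. This lets us extrapolate beyond the frequencies at which the c.f. can be estimated, and it leads to faster rates (Theorem 3.1).
3. Theorem 3.2 gives matching lower bounds. In the Heston case they match when the price jumps are at most as active as those of a Cauchy process, which includes the range considered by Belomestny and Panov.

Low-frequency estimation of a BG index goes back to Belomestny, 2010, for Lévy processes. Belomestny and Panov, 2013b, estimate the index of a Lévy process observed under a random time change. Belomestny, 2011, treats partially observed affine models, but excludes jumps in the hidden component. The methods of Aït-Sahalia and Jacod, 2009, Bull, 2016, and Mies, 2020, concern the jumps of the observed process and require $\Delta\to0$. For the volatility index at fixed $\Delta$, we know of no improvement on Belomestny and Panov, 2013a.

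Several of our tools are borrowed. Interpolation by Blaschke products is classical. For the stability of analytic continuation, see Demanet and Townsend, 2019, and Grabovsky and Hovsepyan, 2021. Lower bounds by moment matching appear in Lepski, Nemirovski and Spokoiny, 1999, and Wu and Yang, 2019, exploit the finer resolution of polynomials near an endpoint. The factorization in Lemma 5.2 is a standard device for analytic semigroups.

Section 2 presents the Abelian theorems, and Section 3 the estimator and the minimax bounds. Section 4 concludes. The proofs are in Section 5, and three analytic lemmas are deferred to Section 6.

## 2 Abelian theorems

Put

$$\Psi(u)=-\log\mathbb Ee^{iuZ_{1,1}},\qquad \Phi(z)=\int_0^\infty(1-e^{-zy})\,\nu_2(dy),\quad\operatorname{Re}z\ge0.$$

The joint c.f. $\phi(u,v)=\mathbb Ee^{iuY_1+ivY_2}$ has no zeros (see Section 5.1). Using continuous logarithms that vanish at the origin, define

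$$K(u,v)=\log\phi(u,v)-\log\phi(u)-\log\phi(v).\tag{4}$$

In the Heston case let $A=2a/s^2$ and $\tau_1=\Delta a\cos\theta/s$. We write $f\asymp g$ if $cg\le f\le Cg$ for all large arguments.

**Theorem 2.1.** *The following statements hold for every model described in Section 1.*

*(i) As $u\to\infty$, in the Heston case*

$$-\log|\phi(u)|=\tau_1u+\Delta J(u)+(A+o(1))\log u,\qquad J(u)\asymp\operatorname{Re}\Psi(u)+\Phi(u),\tag{5}$$

*and in the BNS case*

$$-\log|\phi(u)|\asymp\operatorname{Re}\Psi(u)+\int_0^{u^2}\frac{\Phi(x)}x\,dx.\tag{6}$$

*(ii) The limit $K_\infty(v)=\lim_{u\to\infty}K(u,v)$ exists and does not depend on $Z_1$. As $v\to\infty$, in the Heston case*

$$1+v\,|K_\infty(2v)-K_\infty(v)-A\log2|\asymp1+\Phi(v),\tag{7}$$

*and $A=\lim_{v\to\infty}\operatorname{Re}K_\infty(v)/\log v$. In the BNS case*

$$1+|K_\infty(2v)-K_\infty(v)|\asymp1+\Phi(v^2).\tag{8}$$

For uniform statements, fix $0<\chi<\gamma_-<\gamma_+<1$, $p\in(0,2]$ and $M\ge2/(1-\gamma_+)$. Write $\bar\nu_2(y)=\nu_2((y,\infty))$. In each of the two cases, let $\mathcal A$ be the class of models satisfying the following conditions.

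**(AI)** $Z_1$ and $Z_2$ are independent.

**(AN1)** $\operatorname{Re}\Psi(u)\le M(1+|u|^p)$ for all $u$.

**(AN2)** $\mathbb EZ_{2,1}\le M$, and for some $\gamma\in[\gamma_-,\gamma_+]$ and $\beta\in[1/M,M]$,

$$|\bar\nu_2(y)-\beta y^{-\gamma}|\le My^{\chi-\gamma},\qquad y>0.$$

**(AP)** $b\in[1/M,M]$ and $|b_X|\le M$. In the Heston case also $a,s,\cos\theta\in[1/M,M]$.

The assumption of Belomestny and Panov on $\nu_1$ implies (AN1) with $p=\gamma_1$ and a suitable $M$. With $p=2$, every Lévy process is admitted for a suitable $M$. In statements about $\mathcal A$, all constants depend only on the constants of the class and on $\Delta$.

For $R\ge1$ let

$$\Omega=\{\zeta\in\mathbb C:\operatorname{Re}(e^{i\theta}\zeta)>R|\zeta|^{1/2}\},\qquad\Theta(\zeta)=\frac{|\zeta|}{\operatorname{Re}(e^{i\theta}\zeta)}.$$

Powers and logarithms on $\Omega$ take their principal values.

**Theorem 2.2.** *For $R$ large enough, every model in $\mathcal A$ admits a function $f$, analytic in $\Omega$, and a number $\kappa$ with $c\le|\kappa|\le C$, such that the following holds for large real $u$ and all $\zeta\in\Omega$.*

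- *In the Heston case, $K(u,u)=f(u)+O(e^{-cu})$ and, for some constant $A_0$,*

$$f(\zeta)=A\log\zeta+A_0+\kappa\zeta^{\gamma-1}+O\big(|\zeta|^{\gamma-1-\chi}\Theta(\zeta)^2\big).\tag{9}$$

- *In the BNS case, $\operatorname{Re}K(u,u)=f(u^2)$ and*

$$f(\zeta)=\kappa\zeta^\gamma+O\big(|\zeta|^{\gamma-\chi}\Theta(\zeta)^2\big).\tag{10}$$

**Discussion** By Blumenthal and Getoor, 1961,

$$\gamma_2=\limsup_{u\to\infty}\frac{\log(1+\Phi(u))}{\log u}.$$

The same formula with $\operatorname{Re}\Psi$ gives $\gamma_1$ when $Z_1$ has no Gaussian part. So (5) and (6) identify $\alpha$ in (3) as an upper growth exponent for arbitrary Lévy measures. The term $A\log u$ comes from the invariant law of $V$. It is missing from formula (25) of Belomestny and Panov, 2013a, but this does not affect (3) when $\varkappa<\alpha$.

The estimates (7) and (8) are two-sided, so they also serve as Tauberian statements. They express $\gamma_2$ through the law of $(Y_1,Y_2)$.

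The law of $Y_1$ alone cannot determine $\gamma_2$. Take two models satisfying (AI) with different $\gamma_2$, and let $P$ and $P'$ be their laws of $Y_1$. Both are infinitely divisible by (18) below. In the first model, add to $Z_1$ an independent Lévy process with $\Delta$-increment law $P'$. In the second, do the same with $P$. The volatilities are unchanged, and $Y_1$ now has law $P*P'$ in both models.

## 3 Estimation of the Blumenthal–Getoor index

The empirical versions of $\phi(u,v)$ and $e^{K(u,v)}$ are

$$\phi_n(u,v)=\frac1{n-1}\sum_{k=1}^{n-1}e^{iuY_k+ivY_{k+1}},\qquad\varrho_n(u,v)=\frac{\phi_n(u,v)}{\phi_n(u,0)\phi_n(0,v)}.$$

Let $U$ be a frequency level, to be chosen below. In the Heston case put, with principal values,

$$h_n(\zeta)=\zeta\operatorname{Log}\frac{\varrho_n(4\zeta,4\zeta)\,\varrho_n(\zeta,\zeta)}{\varrho_n(2\zeta,2\zeta)^2},\qquad\theta_n=-\operatorname{Arg}\operatorname{Log}\frac{\varrho_n(U,U+1)}{\varrho_n(U,U)}.$$

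In the BNS case put $h_n(\zeta)=\log|\varrho_n(\sqrt\zeta,\sqrt\zeta)|$ and $\theta_n=0$. By Theorem 2.2, $h_n$ estimates a function close to a multiple of $\zeta^\gamma$.

Fix a small $c_0\in(0,1)$ and let $m=\lfloor c_0\min\{U,\log n\}\rfloor$ and $\eta=1/\log m$. For $j=1,\dots,m$ define

$$\zeta_j=\eta^{-2}+U\Big(\frac m{m+j}\Big)^{1-\eta},\qquad x_j=(m+j)e^{-i\theta_n},\tag{11}$$

$$\omega_j=\frac{x_j}{(1+x_j)^4}\,\frac{\prod_{l=1}^m(1+x_j/\bar x_l)}{\prod_{l\ne j}(1-x_j/x_l)}.\tag{12}$$

Our estimator is

$$\hat\gamma_n=\log_2\left|\frac{\sum_j\omega_jh_n(2\zeta_j)}{\sum_j\omega_jh_n(\zeta_j)}\right|,\tag{13}$$

truncated to $[0,1]$.

Call $U$ *admissible* if every value of $\phi_n$ used in (11)–(13) has modulus at least $n^{-1/8}$. We take the largest admissible power of two in $[(\log n)^{1/3},n^{1/50}]$. If there is none, or if a formula is undefined, we set $\hat\gamma_n=0$. Finally, let

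$$r_n=\begin{cases}(\log n)^{-2\chi/\max\{1,p\}}&\text{in the Heston case},\\[2pt](\log n)^{-\chi(1+2/\max\{p,2\gamma\})}&\text{in the BNS case}.\end{cases}\tag{14}$$

**Theorem 3.1.** *If $c_0$ is small enough, depending only on $M$ and $\Delta$, then for all large $n$*

$$\sup_{\mathcal A}\mathrm P\big(|\hat\gamma_n-\gamma|>Cr_n\big)\le Cn^{-1/3}.$$

*In particular, $\sup_{\mathcal A}r_n^{-1}\mathbb E|\hat\gamma_n-\gamma|\le C$.*

**Theorem 3.2.** *Consider the Heston case with $p\le1$, or the BNS case with any $p\in(0,2]$. There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\gamma_n}\ \sup_{\mathcal A}\mathrm P\big(|\tilde\gamma_n-\gamma|>cr_n\big)\ge\frac12,$$

*where the infimum is over all estimators based on $Y_1,\dots,Y_n$. This remains true when $a,b,s,\rho,b_X$ are fixed and known.*

**Discussion** The estimator does not use $\gamma$, $\beta$, $\chi$ or $p$. For an estimator based on (3), condition (AN2) permits at most $\varkappa=\chi$ in the Heston case and $\varkappa=2\chi$ in the BNS case. The rates for $\gamma$ therefore compare as follows.

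| Model | Belomestny and Panov, at best | Minimax rate |
|---|---|---|
| Heston, $p\le\gamma$ | $(\log n)^{-\chi}$ | $(\log n)^{-2\chi}$ |
| Heston, $\gamma<p\le1$ | not consistent | $(\log n)^{-2\chi}$ |
| BNS, $p\le2\gamma$ | $(\log n)^{-\chi/\gamma}$ | $(\log n)^{-\chi-\chi/\gamma}$ |
| BNS, $2\gamma<p\le2$ | not consistent | $(\log n)^{-\chi-2\chi/p}$ |

The gain comes from the positivity of the volatility jumps, which makes $\Phi$ analytic in a half-plane. The nodes $\zeta_j$ are of order $U$, but the bias of (13) corresponds to arguments of order $Um$. The weights can be exponentially large in $m$, so the result is asymptotic and we make no claim about small samples.

## 4 Conclusion

In the ASV models (1)–(2), two consecutive increments determine the jump activity of volatility, and one increment does not. For independent jump processes under (AN1), (AN2) and (AP), the minimax rate is (14) in the BNS case and in the Heston case with $p\le1$. We have not determined the optimal rate in two situations. In the Heston case with $p>1$ our bounds do not match. For dependent jumps we prove identifiability but give no estimation rate.

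## 5 Proofs

### 5.1 The affine formula

Let $\nu$ be the Lévy measure of $(Z_1,Z_2)$, and put

$$q(u)=\frac{u^2}2-ib_Xu,\qquad R_u(z)=q(u)-(b-i\rho su)z-\frac{s^2z^2}2,$$

$$F_u(z)=az+\int e^{iux}(1-e^{-zy})\,\nu(dx,dy).$$

The function $F_u$ is analytic in $\operatorname{Re}z>0$ and Lipschitz on $\operatorname{Re}z\ge0$, with constant $a+\mathbb EZ_{2,1}$. We have $F_0(z)=az+\Phi(z)$. Under (AI) the measure $\nu$ is carried by the axes, so $F_u=F_0$.

For $\operatorname{Re}w\ge0$ let $\psi_t=\psi_t(u,w)$ solve $\psi'=R_u(\psi)$ with $\psi_0=w$. By Duffie, Filipović and Schachermayer, 2003, the solution is global, $\operatorname{Re}\psi_t\ge0$, and

$$\mathbb E\big[e^{iu(X_t-X_0)-wV_t}\,\big|\,V_0\big]=\exp\Big(-t\Psi(u)-\int_0^tF_u(\psi_r)\,dr-\psi_tV_0\Big).\tag{15}$$

Since $\operatorname{Re}(\bar zR_u(z))\le|z||q(u)|-b|z|^2$ for $\operatorname{Re}z\ge0$,

$$|\psi_t(u,w)|\le e^{-bt}|w|+t|q(u)|.\tag{16}$$

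Taking $u=0$ and $t\to\infty$ in (15) gives the invariant law. It has mean $(a+\mathbb EZ_{2,1})/b$ and Laplace transform $e^{-\ell(w)}$, where

$$\ell(w)=\int_0^\infty F_0(\psi_t(0,w))\,dt=\int_0^w\frac{F_0(z)}{bz+s^2z^2/2}\,dz.\tag{17}$$

In particular, $\ell$ is Lipschitz on $\operatorname{Re}w\ge0$.

Write $w(v)=\psi_\Delta(v,0)$. Applying (15) on one interval and on two intervals, we obtain

$$-\log\phi(u)=\Delta\Psi(u)+\int_0^\Delta F_u(\psi_r(u,0))\,dr+\ell(w(u)),\tag{18}$$

$$K(u,v)=\ell(w(v))-D(u,w(v)),\tag{19}$$

where

$$D(u,w)=\int_0^\Delta\big[F_u(\psi_r(u,w))-F_u(\psi_r(u,0))\big]dr+\ell(\psi_\Delta(u,w))-\ell(\psi_\Delta(u,0)).$$

In the BNS case, $\psi_t(u,w)=we^{-bt}+q(u)g(t)$ with $g(t)=(1-e^{-bt})/b$.

In the Heston case, $R_u(z)=\frac{s^2}2(\lambda-z)(z+\mu)$, where

$$\lambda=\frac{d-(b-i\rho su)}{s^2},\qquad\mu=\frac{d+(b-i\rho su)}{s^2},\qquad d^2=s^2u^2\cos^2\theta-2is(b\rho+sb_X)u+b^2.$$

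We take the branch $d\sim su\cos\theta$. Then $\lambda$ and $\mu$ are analytic for complex $u$ of large modulus, and

$$\lambda(u)=\frac{e^{i\theta}u}s+O(1),\qquad\mu(u)=\frac{e^{-i\theta}u}s+O(1),\qquad\lambda'(u)=\frac{e^{i\theta}}s+O(|u|^{-1}).\tag{20}$$

**Lemma 5.1.** *In the Heston case let $u$ be real and large, and put*

$$G_u(z)=\frac2{s^2}\,\frac{F_u(\lambda)-F_u(z)}{(\lambda-z)(z+\mu)}.$$

*Then $|G_u(z)|\le C/u$ for $\operatorname{Re}z\ge0$. Uniformly in $\operatorname{Re}w\ge0$, we have $\psi_\Delta(u,w)=\lambda+O(e^{-cu})$ and*

$$\int_0^\Delta F_u(\psi_r(u,w))\,dr=\Delta F_u(\lambda)+\int_\lambda^wG_u(z)\,dz+O(e^{-cu}),\tag{21}$$

$$D(u,w)=\int_0^wG_u(z)\,dz+O(e^{-cu}).\tag{22}$$

*Proof.* The bound on $G_u$ holds because $F_u$ is Lipschitz and $\operatorname{Re}\mu\ge cu$. The Riccati equation gives

$$\frac{\lambda-\psi_\Delta}{\psi_\Delta+\mu}=e^{-d\Delta}\,\frac{\lambda-w}{w+\mu}=:k.$$

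The fraction involving $w$ equals $(\lambda+\mu)/(w+\mu)-1$ and is bounded. Hence $\lambda-\psi_\Delta=(\lambda+\mu)k/(1+k)=O(e^{-cu})$.

Next, $F_u(\psi_r)-F_u(\lambda)=-G_u(\psi_r)\psi_r'$. The function $G_u$ is analytic in the open half-plane and continuous on its closure, so its integrals do not depend on the path. This gives (21). Formula (22) follows by subtraction, since $\ell$ is Lipschitz. □

### 5.2 Proof of Theorem 2.1

On $(0,\infty)$ the function $\Phi$ is nondecreasing and concave. Thus $\Phi(cx)\asymp\Phi(x)$, uniformly in $x>0$. Also $\Phi(x)/x\to0$ and $\Phi'(x)\to0$ as $x\to\infty$. For $\operatorname{Re}z\ge0$,

$$\int|1-e^{-zy}|\,\nu_2(dy)\le4\Phi(|z|),\qquad\operatorname{Re}\Phi(z)\ge\Phi(\operatorname{Re}z).\tag{23}$$

Put

$$J(u,z)=\operatorname{Re}\big(\Psi(u)+F_u(z)-az\big)=-\log\big|\mathbb Ee^{iuZ_{1,1}-zZ_{2,1}}\big|.$$

The first expression gives $|J(u,z)-\operatorname{Re}\Psi(u)|\le4\Phi(|z|)$, and the second gives $J(u,z)\ge\Phi(\operatorname{Re}z)$. Therefore, uniformly in any sector $\operatorname{Re}z\ge c|z|$,

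$$J(u,z)\asymp\operatorname{Re}\Psi(u)+\Phi(|z|).\tag{24}$$

**Heston case.** By (17),

$$\ell(w)=A\log\Big(1+\frac{s^2w}{2b}\Big)+\frac2{s^2}\int_0^w\frac{\Phi(z)\,dz}{z(z+2b/s^2)}.\tag{25}$$

By (23), the integral is $o(\log|w|)$. Formulas (18) and (21) give

$$-\log|\phi(u)|=\Delta a\operatorname{Re}\lambda+\Delta J(u,\lambda)+\operatorname{Re}\ell(\lambda)+O(1).$$

Together with (20) and (24), this proves (5) with $J(u)=J(u,\lambda(u))$.

By (22), $D(u,w)\to0$ for fixed $w$. So $K_\infty(v)=\ell(w(v))$, which does not involve $Z_1$, and (25) gives the formula for $A$. We have $w(v)=e^{i\theta}v/s+O(1)$ and $|\ell'(z)|\le C/|z|$. Hence

$$K_\infty(2v)-K_\infty(v)-A\log2=\frac{2e^{-i\theta}}{s^2}\int_{v/s}^{2v/s}\frac{\Phi(re^{i\theta})}{r^2}\,dr+O(1/v).$$

By (23), the integral has modulus at most $C\Phi(v)/v$ and real part at least $c\Phi(v)/v$. This proves (7).

**BNS case.** Formula (18) becomes

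$$-\log|\phi(u)|=\int_0^\Delta J\big(u,q(u)g(r)\big)\,dr+\frac1b\int_0^1\operatorname{Re}\Phi\big(tq(u)g(\Delta)\big)\frac{dt}t.$$

Now (6) follows from (23), (24) and the inequality $\Phi(u^2)\le\int_0^{u^2}\Phi(x)x^{-1}dx$.

For $z,w$ in the closed right half-plane, $|F_u(z+w)-F_u(z)|\le|w|\Phi'(\operatorname{Re}z)$. So the integral in $D(u,w)$ is at most $|w|\int_0^\Delta\Phi'(u^2g(r)/2)\,dr$ in modulus, and it tends to zero by dominated convergence. The remaining difference in $D$ tends to zero because $|\ell'(z)|\le4\Phi(|z|)/(b|z|)$. Again $K_\infty(v)=\ell(w(v))$.

Since $w(v)=g(\Delta)v^2/2+O(v)$, the same bound on $\ell'$ gives

$$K_\infty(2v)-K_\infty(v)=\frac1b\int_{g(\Delta)v^2/2}^{2g(\Delta)v^2}\frac{\Phi(x)}x\,dx+O\big(\Phi(v^2)/v\big).$$

This proves (8). □

### 5.3 Proof of Theorem 2.2

Write $\Phi(z)=\beta_0z^\gamma+r(z)$ with $\beta_0=\beta\Gamma(1-\gamma)$. The remainder $r$ is estimated in Lemma 6.1.

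**Heston case.** Let $\lambda=\lambda(\zeta)$ and $\mu=\mu(\zeta)$. If $R$ is large, (20) shows that on $\Omega$

$$\operatorname{Re}\lambda>0,\qquad\frac{|\lambda|}{\operatorname{Re}\lambda}\le C\Theta(\zeta),\qquad\frac\mu\lambda=e^{-2i\theta}+O(|\zeta|^{-1}).$$

In particular, $|t+\mu/\lambda|\ge c$ for $t\in[0,1]$. Hence

$$f(\zeta)=\ell(\lambda)-\frac2{s^2}\int_0^1\frac{F_0(\lambda)-F_0(t\lambda)}{\lambda(1-t)(t+\mu/\lambda)}\,dt$$

is analytic in $\Omega$. By (19), Lemma 5.1 and $F_u=F_0$, we have $K(u,u)=f(u)+O(e^{-cu})$.

The term $az$ of $F_0$ contributes

$$A\log\Big(1+\frac{s^2\lambda}{2b}\Big)-A\int_0^1\frac{dt}{t+\mu/\lambda}=A\log\zeta+\text{const}+O(|\zeta|^{-1}).$$

Put $\mathcal E=|\zeta|^{\gamma-1-\chi}\Theta(\zeta)^2$. As $\chi<\gamma$, we have $|\zeta|^{-1}=O(\mathcal E)$.

Consider next the integral in (25) at $w=\lambda$. Since $|\Phi(z)|\le C|z|^\gamma$ for $|z|\ge1$, Cauchy's theorem shows that the integral from $0$ to $\infty$ is the same along every ray in the right half-plane. The part beyond $\lambda$ equals

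$$\int_1^\infty\frac{\Phi(t\lambda)}{t^2\lambda}\big(1+O(|\lambda|^{-1})\big)\,dt=\frac{\beta_0\lambda^{\gamma-1}}{1-\gamma}+O(\mathcal E).$$

Finally, the bound on $r'$ in Lemma 6.1 gives $|r(\lambda)-r(t\lambda)|\le C(1-t)|\lambda|\mathcal E$. So

$$\int_0^1\frac{\Phi(\lambda)-\Phi(t\lambda)}{\lambda(1-t)(t+\mu/\lambda)}\,dt=\beta_0\lambda^{\gamma-1}I+O(\mathcal E),\qquad I=\int_0^1\frac{(1-t^\gamma)\,dt}{(1-t)(t+e^{-2i\theta})}.$$

Collecting these terms and using (20), we get (9) with

$$\kappa=-\frac{2\beta_0}{s^2}\Big(\frac{e^{i\theta}}s\Big)^{\gamma-1}\Big(\frac1{1-\gamma}+I\Big).$$

The imaginary part of $I$ is a positive multiple of $\sin2\theta$, and $I>0$ when $\theta=0$. Thus $\kappa\ne0$. Continuity on the compact parameter set gives $c\le|\kappa|\le C$.

**BNS case.** Put $g_1(t)=g(t\wedge\Delta)e^{-b(t-\Delta)^+}$ and $g_2(t)=g(\Delta)e^{-bt}$. By (17) and (19), $K(u,u)=\mathcal K(q(u))$, where

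$$\mathcal K(z)=\int_0^\infty\big[\Phi(zg_1)+\Phi(zg_2)-\Phi(z(g_1+g_2))\big]\,dt.$$

Both $g_i$ decay exponentially, so Lemma 6.1 gives

$$\mathcal K(z)=\kappa_0z^\gamma+O\Big(|z|^{\gamma-\chi}\frac{|z|^2}{(\operatorname{Re}z)^2}\Big),\qquad\kappa_0=\beta_0\int_0^\infty\big[g_1^\gamma+g_2^\gamma-(g_1+g_2)^\gamma\big]dt.$$

The constant $\kappa_0$ is positive because $\gamma<1$, and it is continuous in the parameters.

Let $q_\pm=\zeta/2\pm ib_X\sqrt\zeta$ and $f(\zeta)=\frac12[\mathcal K(q_+)+\mathcal K(q_-)]$. If $R\ge4M$, then $\operatorname{Re}q_\pm\ge\operatorname{Re}\zeta/4$ and $|q_\pm|\le|\zeta|$ on $\Omega$. So $f$ is analytic there, and $f(u^2)=\operatorname{Re}K(u,u)$. The first-order terms cancel in

$$\tfrac12(q_+^\gamma+q_-^\gamma)=(\zeta/2)^\gamma\big(1+O(|\zeta|^{-1})\big).$$

This proves (10) with $\kappa=2^{-\gamma}\kappa_0$. □

### 5.4 Proof of Theorem 3.1

Put $h(\zeta)=\zeta[f(4\zeta)-2f(2\zeta)+f(\zeta)]$ in the Heston case and $h=f$ in the BNS case. Since $2\Omega\subset\Omega$, Theorem 2.2 gives

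$$h(\zeta)=\kappa'\zeta^\gamma+O\big(|\zeta|^{\gamma-\chi}\Theta(\zeta)^2\big),\qquad\zeta\in\Omega.\tag{26}$$

Here $\kappa'=\kappa(1-2^{\gamma-1})^2$ or $\kappa'=\kappa$, respectively. Note that $m\to\infty$ uniformly over the candidate levels $U$, and that $\zeta_j\in[U/2,2U]$ for large $n$.

**1. Sampling error.** Let $\xi_k=e^{iuY_k+ivY_{k+1}}$ with $|u|,|v|\le n$, and let $j\ge2$. By (15) and (16), the conditional expectation of $\xi_{k+j}$ at time $(k+1)\Delta$ has the form $\alpha_j\exp(-z_jV_{(k+1)\Delta})$. The numbers $\alpha_j,z_j$ are deterministic, with $|\alpha_j|\le1$, $\operatorname{Re}z_j\ge0$ and $|z_j|\le Cn^2e^{-bj\Delta}$. Hence

$$|\operatorname{Cov}(\xi_k,\xi_{k+j})|\le\min\{1,\,2|z_j|\,\mathbb EV_0\}.$$

Summing over $j$ gives $\mathbb E|\phi_n(u,v)-\phi(u,v)|^2\le Cn^{-1}\log n$.

All candidate levels together use $O(\log^2n)$ deterministic pairs $(u,v)$. By Chebyshev's inequality, $|\phi_n-\phi|\le n^{-1/4}$ at all these pairs, outside an event of probability $O(n^{-1/2}\log^3n)$. We exclude that event from now on. At an admissible level, every value used then satisfies $\phi_n/\phi=1+O(n^{-1/8})$.

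**2. Size of $U$.** In the Heston case, (18), (19) and Lemma 5.1 give $-\log|\phi|\le CU^{\max\{1,p\}}$ at all pairs used at level $U$. In the BNS case, (18), (23) and (10) give $-\log|\phi|\le CU^{\max\{p/2,\gamma\}}$.

A level is admissible whenever these bounds are at most $(\log n)/10$. So the selected level satisfies $U\ge c(\log n)^{1/\max\{1,p\}}$ or $U\ge c(\log n)^{2/\max\{p,2\gamma\}}$, respectively. By the definition of $m$,

$$(Um)^{-\chi}\le Cr_n.\tag{27}$$

**3. Errors of $h_n$ and $\theta_n$.** In the Heston case, $K(4\zeta,4\zeta)-2K(2\zeta,2\zeta)+K(\zeta,\zeta)\to0$ as real $\zeta\to\infty$. The principal logarithm in $h_n$ is therefore the correct branch. In both cases,

$$|h_n-h|\le CU(n^{-1/8}+e^{-cU})\le C(n^{-1/10}+e^{-cU/2})$$

at the points $\zeta_j$ and $2\zeta_j$. The constant $c$ comes from Lemma 5.1 and depends only on $M$ and $\Delta$. For $c_0\le\min\{1/40,c/8\}$ we conclude that, at these points,

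$$|h_n-h|\le Ce^{-4m}.\tag{28}$$

In the Heston case, (19) and Lemma 5.1 also give

$$K(U,U+1)-K(U,U)=\int_{\lambda(U)}^{\lambda(U+1)}\big(\ell'(z)-G_U(z)\big)\,dz+O(e^{-cU}).$$

On this segment, $\ell'(z)=A/z+O(U^{\gamma-2})$ and $G_U(z)=A/(z+\mu(U))+O(U^{\gamma-2})$, by Lemma 6.1. Using (20), we find

$$K(U,U+1)-K(U,U)=\frac{Ae^{-i\theta}}{2U\cos\theta}+O(U^{\gamma-2}).$$

Consequently $\theta_n-\theta=O(U^{\gamma-1}+n^{-1/10})=o(\eta)$. In the BNS case $\theta_n=\theta$.

**4. A change of variable.** For $\operatorname{Re}x>0$ put

$$\xi(x)=U\big(me^{-i\theta_n}/x\big)^{1-\eta},\qquad\zeta(x)=\eta^{-2}+\xi(x).$$

Then $\zeta(x_j)=\zeta_j$ and $|\xi(1)|=Um/e$. By Step 3,

$$\frac\pi2-|\arg(e^{i\theta}\xi(x))|\ge\eta\Big(\frac\pi2-|\theta|\Big)-|\theta_n-\theta|+(1-\eta)\Big(\frac\pi2-|\arg x|\Big)\ge c\Big(\eta+\frac{\operatorname{Re}x}{|x|}\Big).$$

Therefore

$$\operatorname{Re}(e^{i\theta}\zeta(x))\ge c\Big(\eta^{-2}+\eta|\xi(x)|+\frac{\operatorname{Re}x}{|x|}|\xi(x)|\Big)\ge c'\eta^{-1/2}|\zeta(x)|^{1/2}.$$

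So $\zeta(x)\in\Omega$ for large $n$. For $\operatorname{Re}x\ge1$ we also have $\Theta(\zeta(x))\le C|x|$ and $|\zeta(x)|\le2Um$. Integration along a horizontal segment gives

$$|\zeta(x)^\gamma-\xi(x)^\gamma|\le2\eta^{-2\gamma}\le Cm^{\gamma-\chi}.$$

Thus (26) yields, for $t\in\{1,2\}$ and $\operatorname{Re}x\ge1$,

$$h(t\zeta(x))=t^\gamma\kappa'\xi(1)^\gamma x^{-(1-\eta)\gamma}+O\big((Um)^{\gamma-\chi}|x|^2\big).$$

The remainder is analytic in $\operatorname{Re}x>0$.

**5. Extrapolation.** Apply Lemma 6.2 with $\vartheta=\theta_n$. Part (a) controls the error (28), part (b) the remainder in Step 4, and part (c) the main term. We obtain

$$\sum_j\omega_jh_n(t\zeta_j)=t^\gamma S+O\big((Um)^{\gamma-\chi}\big),\qquad t\in\{1,2\},$$

where $S$ does not depend on $t$ and $|S|\ge c(Um)^\gamma$. Hence $|\hat\gamma_n-\gamma|\le C(Um)^{-\chi}$, and (27) gives the first claim. The bound in expectation follows because $\hat\gamma_n\in[0,1]$. □

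### 5.5 Proof of Theorem 3.2

Fix $\gamma\in[\gamma_-,\gamma_+)$ and parameters satisfying (AP). Take $Z_1=0$, except in the BNS case with $p>2\gamma$, where we take $Z_1$ independent of $Z_2$ with $\Psi(u)=|u|^p$. Put $\varsigma=1$ in the Heston case and $\varsigma=2/\max\{p,2\gamma\}$ in the BNS case. Then $\varsigma\ge1$ and $r_n=(\log n)^{-\chi(1+\varsigma)}$.

Let $P$ be the law of $(Y_1,\dots,Y_n)$. For $t<n\Delta$ and $y\ge0$, let $Q_{t,y}$ be the law of the same vector when $a=0$, $Z_1=Z_2=0$, $V$ vanishes before time $t$, and $V_t=y$. Applying (15) backwards over the $n$ intervals, and then (17), gives the Fourier transforms

$$\widehat Q_{t,y}(\mathbf u)=e^{-y\psi^{\mathbf u}(t)},\qquad\widehat P(\mathbf u)=\exp\Big(-\Delta\sum_k\Psi(u_k)-\int_{-\infty}^{n\Delta}F_0(\psi^{\mathbf u}(t))\,dt\Big).\tag{29}$$

The function $\psi^{\mathbf u}$ does not depend on $a$, $\Psi$ or $\nu_2$. In particular, $Q_{t,y}*Q_{t,y'}=Q_{t,y+y'}$. Below, $\|\cdot\|$ is the total variation norm and $t^-=\max\{-t,0\}$.

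**Lemma 5.2.** *Suppose that $\nu_2$ has a finite first moment and that $\bar\nu_2(y)\ge y^{-\gamma}$ on $(0,1)$. Then, for all integers $j\ge1$,*

$$\big\|P*(Q_{t,y}-\delta_0)^{*j}\big\|\le\big(Cj^\varsigma\,y\,e^{-bt^-}\big)^j,$$

*where $C$ does not depend on $n,j,t,y$ or $\nu_2$.*

*Proof.* Let $P^{[j]}$ be the law obtained by dividing $a$, $\Psi$ and $\nu_2$ by $j$. By (29), $P=(P^{[j]})^{*j}$. So it suffices to prove

$$\big\|P^{[j]}*(Q_{t,y}-\delta_0)\big\|\le Cj^\varsigma\,y\,e^{-bt^-}.\tag{30}$$

We use the following special case of (15). For $x>0$,

$$\mathbb E\big[e^{-x\int_0^TV_r\,dr}\,\big|\,V_0\big]=\exp\Big(-\int_0^TF_0(\psi^*_r)\,dr-\psi^*_TV_0\Big),\tag{31}$$

where $(\psi^*)'=x-b\psi^*-s^2(\psi^*)^2/2$ and $\psi^*_0=0$. In the BNS case $\psi^*_r=xg(r)$. In the Heston case $\psi^*$ increases and is bounded by $\sqrt{2x}/s$. For $x\ge1$ its derivative is at least $x/2$ as long as $\psi^*\le c\sqrt x$. So $\psi^*_r\ge\min\{xr/2,c\sqrt x\}$.

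*The law $P^{[j]}$.* Write $W_1=\rho W_2+\cos\theta\,W^\perp$ and condition on $V$ and $W_2$. If $\Psi(u)=|u|^p$, represent $Z_1$ as a subordinated Brownian motion and condition on its clock too. The clock is deterministic when $p=2$. The $Y_k$ are then independent Gaussian variables with variances

$$\sigma_k^2=\cos^2\theta\int_{(k-1)\Delta}^{k\Delta}V_r\,dr+S_k.$$

Here $S_k=0$ if $Z_1=0$, and otherwise $\mathbb Ee^{-xS_k}=\exp(-\Delta(2x)^{p/2}/j)$.

In the Heston case, the drift $a/j$ in (31) gives $\mathbb Ee^{-x\sigma_k^2}\le\exp(-c\sqrt x/j)$ for $x\ge C$. In the BNS case, the tail assumption gives $\Phi(x)\ge cx^\gamma$ for $x\ge1$. Hence $\mathbb Ee^{-x\sigma_k^2}\le\exp(-cx^{1/\varsigma}/j)$ for $x\ge C$. Integrating these bounds against $x^{-1/2}dx$ and $dx$, respectively, we get

$$\mathbb E\sigma_k^{-1}\le Cj\quad\text{(Heston)},\qquad\mathbb E(\sigma_k^{-1}+\sigma_k^{-2})\le Cj^\varsigma\quad\text{(BNS)}.\tag{32}$$

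*The law $Q_{t,y}$.* Realize it independently, with volatility $V'$ and Brownian motion $W_2'$. Only coordinates with $k\Delta>t$ are nonzero. For these put

$$t_k=\max\{t,(k-1)\Delta\},\qquad e_k=e^{-b(t_k-t)},\qquad I_k=\int_{t_k}^{k\Delta}V'_r\,dr.$$

Then $\mathbb EV'_{t_k}=ye_k$ and $\sum_ke_k\le Ce^{-bt^-}$. Given $V'$ and $W_2'$, the coordinates are independent Gaussian variables with variances at most $I_k$ and means

$$\mu_k=b_XI_k+\rho\int_{t_k}^{k\Delta}\sqrt{V'}\,dW_2'.$$

In the Heston case the stochastic integral equals $(V'_{k\Delta}-V'_{t_k}+bI_k)/s$, and in the BNS case $\rho=0$. So $\mathbb E|\mu_k|\le Cye_k$. By (31) with $F_0=0$,

$$\mathbb E\min\{1,xI_k\}\le2\,\mathbb E(1-e^{-xI_k})\le\begin{cases}Cye_k\sqrt x&\text{(Heston)},\\Cye_kx&\text{(BNS)}.\end{cases}$$

*Comparison.* For Gaussian laws,

$$\|N(\mu,\sigma^2+v)-N(0,\sigma^2)\|\le C\big(|\mu|/\sigma+\min\{1,v/\sigma^2\}\big).$$

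Apply this to each coordinate conditionally, add, and take expectations. The left side of (30) is at most

$$C\sum_k\mathbb E\big[|\mu_k|/\sigma_k+\min\{1,I_k/\sigma_k^2\}\big].$$

Since $\sigma_k$ is independent of $(\mu_k,I_k)$, the preceding bounds and (32) give (30). □

We now prove the theorem. Let $m=\lceil2\log n\rceil$ and $L=c_1m^{1-\varsigma}$, with a small constant $c_1\le1/2$. Lemma 6.3 provides Lévy measures $\nu^{(0)}$ and $\nu^{(1)}$ satisfying (AN2). Their indexes are $\gamma$ and $\gamma+\delta$, where $\delta\asymp(L/m^2)^\chi\asymp r_n$.

Put $\nu^*=\nu^{(1)}-\nu^{(0)}$. For $\tau\in[0,1]$ let $P_\tau$ be the law of the data when $\nu_2=\nu^{(0)}+\tau\nu^*$. Lemma 5.2 applies to every $P_\tau$. We claim that

$$P_1-P_0=\int_0^1d\tau\int_{-\infty}^{n\Delta}dt\int\nu^*(dy)\;P_\tau*(Q_{t,y}-\delta_0).\tag{33}$$

The integral converges absolutely in total variation, by Lemma 5.2 with $j=1$ and the bound $\int y\,|\nu^*|(dy)\le2M$. Differentiating (29) in $\tau$ shows that the two sides have the same Fourier transform. This proves (33).

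Fix $\tau$, $t$ and a Borel set $E\subset\mathbb R^n$, and put $H(y)=(P_\tau*Q_{t,y})(E)$. By the semigroup property and Lemma 5.2, $H$ is Lipschitz. Its $m$-th forward difference with step $z$ is bounded by $Bz^m$, where $B=(Cm^\varsigma)^me^{-bt^-}$.

Any one-sided mollification of $H$ therefore has $m$-th derivative bounded by $B$. Apply Taylor's formula to the mollifications and pass to a convergent subsequence of the Taylor polynomials. This gives a polynomial $\Pi$ of degree less than $m$ with

$$|H(y)-\Pi(y)|\le By^m/m!,\qquad y\ge0.$$

The measure $\nu^*$ is carried by $(0,L]$ and annihilates $\Pi-\Pi(0)$. Hence, for $c_1$ small enough,

$$\Big|\int(H(y)-H(0))\,\nu^*(dy)\Big|\le\frac{2MBL^{m-1}}{m!}\le\frac{2M}L(Cec_1)^me^{-bt^-}\le\frac{2M}Le^{-m}e^{-bt^-}.$$

By (33), $\|P_1-P_0\|\le Cnm^{\varsigma-1}e^{-m}\to0$.

Thus every estimator has error at least $\delta/2$ with probability at least $1/2-o(1)$ under one of the two models. The values of $r_n$ at $\gamma$ and at $\gamma+\delta$ are asymptotically equal, because $\delta\log\log n\to0$. □

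## 6 Auxiliary results

**Lemma 6.1.** *Under (AN2), the function $r(z)=\Phi(z)-\beta\Gamma(1-\gamma)z^\gamma$ satisfies*

$$|r(z)|+|zr'(z)|\le C|z|^{\gamma-\chi}\Big(\frac{|z|}{\operatorname{Re}z}\Big)^2,\qquad\operatorname{Re}z>0.$$

*Proof.* By Fubini's theorem, $r(z)=z\int_0^\infty e^{-zy}(\bar\nu_2(y)-\beta y^{-\gamma})\,dy$. With $x=\operatorname{Re}z$, this gives

$$|r(z)|\le C|z|x^{\gamma-\chi-1},\qquad|r'(z)|\le C\big(x^{\gamma-\chi-1}+|z|x^{\gamma-\chi-2}\big).$$

It remains to use $x^{\gamma-\chi}\le|z|^{\gamma-\chi}$. □

**Lemma 6.2.** *Let $|\vartheta|\le\vartheta_0<\pi/2$ and $x_j=(m+j)e^{-i\vartheta}$, and define $\omega_j$ by (12). For large $m$ the following hold, with constants independent of $m$ and $\vartheta$.*

*(a) $\sum_j|\omega_j|\le e^{4m}$.*

*(b) If $f$ is analytic in $\operatorname{Re}x>0$ and $|f(x)|\le|x|^2$ for $\operatorname{Re}x\ge1$, then $|\sum_j\omega_jf(x_j)|\le C$.*

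*(c) $|\sum_j\omega_jx_j^{-\alpha}|\ge c$, uniformly for $\alpha$ in a compact subset of $(0,1)$.*

*Proof.* (a) We have $|1+x_j/\bar x_l|\le3$ and $|1-x_j/x_l|\ge|l-j|/(2m)$. Therefore

$$\sum_j|\omega_j|\le\sum_{j=1}^m\frac{3^m(2m)^{m-1}}{(j-1)!\,(m-j)!}=\frac{3^m(4m)^{m-1}}{(m-1)!}\le(12e)^m\le e^{4m}.$$

(b) The rational function

$$k(x)=(1+x)^{-4}\prod_{l=1}^m\frac{1+x/\bar x_l}{1-x/x_l}$$

has residue $-\omega_j$ at $x_j$. Closing the contour to the right gives

$$\sum_j\omega_jf(x_j)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}f(x)k(x)\,dx.\tag{34}$$

On the line $\operatorname{Re}x=1$, each factor of the product has modulus at most $(\operatorname{Re}x_l+1)/(\operatorname{Re}x_l-1)=1+O(1/m)$. So $|k(x)|\le C|1+x|^{-4}$ on this line, and (b) follows.

(c) As $m\to\infty$, the product converges locally uniformly to $e^{Tx}$, where

$$T=\lim_{m\to\infty}\sum_l\Big(\frac1{x_l}+\frac1{\bar x_l}\Big)=2\cos\vartheta\,\log2.$$

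By (34), dominated convergence and Laplace inversion,

$$\sum_j\omega_jx_j^{-\alpha}\to\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}\frac{e^{Tx}\,dx}{x^\alpha(1+x)^4}=\int_0^T\frac{(T-t)^{\alpha-1}}{\Gamma(\alpha)}\,\frac{t^3e^{-t}}6\,dt.$$

The convergence is uniform in $\vartheta$ and $\alpha$, and the limit is positive and continuous in them. □

**Lemma 6.3.** *Let $\gamma\in[\gamma_-,\gamma_+)$, $0<L\le1/2$, $\varepsilon=L/m^2$ and $\delta=c_2\varepsilon^\chi$. If $c_2$ is small enough and $m$ is large, there are Lévy measures $\nu^{(0)},\nu^{(1)}$ on $(0,\infty)$ with the following properties.*

*(a) They satisfy (AN2), with indexes $\gamma$ and $\gamma+\delta$.*

*(b) Their tails are at least $y^{-\gamma}$ on $(0,1)$.*

*(c) They coincide on $(L,\infty)$ and have the same moments of orders $1,\dots,m$.*

*Proof.* We first change the index below $\varepsilon$, and then restore the moments by a small correction. Put

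$$T_0(y)=y^{-\gamma}\big((\varepsilon/y)^\delta-1\big)\mathbf 1_{\{y<\varepsilon\}}.$$

Then $T_0\ge0$ and $\int T_0\,dy\le C\delta\varepsilon^{1-\gamma}$.

Substitute $y=y(x)=L\sin^2(x/2)$ for $x\in[0,\pi]$, and let $T(x)=T_0(y(x))$. This function is supported in $[0,\pi/m]$. Since $dy=(L/2)\sin x\,dx$,

$$\int_0^\pi xT(x)\,dx\le C\delta\varepsilon^{-\gamma}m^{-2}.\tag{35}$$

Fix a smooth, even, compactly supported function $\varpi$ equal to one on $[-1,1]$. Define a kernel of de la Vallée Poussin type by

$$k(x)=\frac1{2\pi}\sum_{j\in\mathbb Z}\varpi(j/m)e^{ijx}.$$

Poisson summation gives $|k''(x)|\le Cm^3(1+m\operatorname{dist}(x,2\pi\mathbb Z))^{-3}$. Put

$$\widetilde T(x)=\int_0^\pi\big[k(x-x')-k(x+x')\big]T(x')\,dx'.$$

The bracket equals $\frac2\pi\sum_{j\ge1}\varpi(j/m)\sin jx\,\sin jx'$, so the integral converges by (35). It follows that $\widetilde T(\pi)=0$ and

$$\int_0^\pi(T-\widetilde T)\sin jx\,dx=0,\qquad1\le j\le m.\tag{36}$$

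The mean value theorem and (35) give $|\widetilde T'(x)|\le C\delta\varepsilon^{-\gamma}m(1+mx)^{-3}$ on $[0,\pi]$.

Define $S_\pm(y(x))=\int_x^\pi(\widetilde T')^\pm$, and set $S_\pm=0$ on $[L,\infty)$. These functions are continuous and nonincreasing in $y$, and $\widetilde T=S_--S_+$. Since $y/\varepsilon\le m^2x^2/4$ and $0<\gamma-\chi<1$,

$$S_\pm(y)\le\frac{C\delta\varepsilon^{-\gamma}}{1+y/\varepsilon}\le C\delta\varepsilon^{-\gamma}(y/\varepsilon)^{\chi-\gamma}=Cc_2\,y^{\chi-\gamma}.\tag{37}$$

Define the two measures by their tails,

$$\bar\nu^{(0)}(y)=y^{-\gamma}\mathbf 1_{\{y<1\}}+S_-(y),\qquad\bar\nu^{(1)}(y)=y^{-\gamma}\mathbf 1_{\{y<1\}}+T_0(y)+S_+(y).$$

Both are nonincreasing, because $y^{-\gamma}+T_0(y)=\varepsilon^\delta y^{-\gamma-\delta}$ for $y\le\varepsilon$. Property (b) is clear.

For (c), note that the difference of the tails is $T-\widetilde T$ on $(0,L]$ and zero beyond $L$. The difference of the $j$-th moments is thus

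$$\frac{jL}2\int_0^\pi y(x)^{j-1}\sin x\,\big(T(x)-\widetilde T(x)\big)\,dx.$$

This vanishes for $1\le j\le m$ by (36), since $y(x)^{j-1}\sin x$ is a sine polynomial of degree $j$.

For (a), take $\beta=1$ for $\nu^{(0)}$ and $\beta=\varepsilon^\delta$ for $\nu^{(1)}$. For large $m$ we have $\varepsilon^\delta\in[1/2,1]$ and $\gamma+\delta\le\gamma_+$. Both first moments are at most $1/(1-\gamma)+Cc_2\le M$. The tail condition is immediate for $y\ge1$.

For $y<1$ we have $y^{\chi-\gamma}\le y^{\chi-\gamma-\delta}$, and (37) controls $S_\pm$. The only other deviation occurs for $\nu^{(1)}$ on $[\varepsilon,1)$, where

$$0\le y^{-\gamma}-\varepsilon^\delta y^{-\gamma-\delta}\le\delta y^{-\gamma}\log(y/\varepsilon)\le\frac{c_2}\chi\,y^{\chi-\gamma}.$$

So (AN2) holds when $c_2$ is small enough. □
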